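\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\allowdisplaybreaks

\begin{document}

\title{The Limits of Method of Moments Estimation for Affine Stochastic Volatility Models with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how accurately moments of order $p$ of returns, sampled at interval $h$, can estimate the volatility of volatility and the leverage correlation in the stationary Heston model with independent compound Poisson price jumps. We assume the strict Feller condition, a correlation in $(-1,1)$, and a jump density lying between two functions of the form $C\exp(-c|x|^r)$. The remaining parameters are treated as known. We first prove an information inequality that is uniform in the number of moments and lags. We then construct estimators that attain it within a constant factor, uniformly in $p\ge4$ and small $h$. Without jumps, $p=4$ already gives a long-span asymptotic variance of the smallest possible order, $\sqrt h$. With jumps, no fixed $p$ makes this variance tend to zero with $h$. To reach $\sqrt h$, it is necessary and sufficient that $\log p$ be at least of order $h^{-2/15}$ for normal jumps and $h^{-1/5}$ for double exponential jumps. For $r<1$, the variance stays bounded away from zero however large $p$ is.
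\end{abstract}
\emph{keywords}: affine jump diffusion; Bates model; method of moments; information inequality; weighted polynomial approximation.\\
MOS subject classification: 62F12; 62M05; 41A17.

\section{Introduction}

The volatility of volatility and the leverage correlation govern much of the shape of option smiles in the stochastic volatility (SV) models of \citet{heston1993} and \citet{bates1996}. Both describe a latent process, and the likelihood of the observed returns has no closed form. Moments of returns, by contrast, can be computed exactly \citep{cuchiero2012}. \citet{wu2024} give a recursion for moments of every order, which is automated in \citet{ajdmom}. They derive method of moments (MM) estimators for the Heston model from moments of order at most three, and in their Appendix D1 they propose the same approach for the model with price jumps. Since moments of all orders are available, one may hope to improve such estimators by raising the order, adding lags and sampling more often. We ask how much can be gained in this way.

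One line of work describes what is possible when the estimator is unrestricted. From $n$ returns on a fixed time interval, the volatility of volatility and the leverage can be estimated at rate $n^{-1/4}$ \citep{wang2014,vetter2015,aitsahalia2017}, and \citet{hoffmann2002} proves a lower bound of this order in a parametric SV model. \citet{liu2026} finds the minimax rates over nonparametric classes with jumps and shows in particular that L\'evy jumps leave the rate at $n^{-1/4}$. The jump-robust estimators in this literature use truncation or characteristic functions, so they are not based on polynomial moments.

A second line of work concerns the information carried by moments. For independent observations, it can be expressed through orthogonal polynomials, and it may fall short of the Fisher information even when all moments are used; see \citet{carron2011}. In other settings, such as Gaussian latent-variable models at low signal-to-noise ratio, finitely many moments are efficient to leading order \citep{balanov2026}. The result closest to ours is that of \citet{aitsahalia2004}. For a jump diffusion with constant volatility, he shows that the likelihood separates volatility from jumps at high frequency, whereas fixed conventional moments such as the variance and kurtosis do not. That result leaves open what happens when the order grows, and it does not cover latent volatility, where products of returns at arbitrarily many lags can be used \citep{sorensen2000}.

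In this paper, we answer the question up to constant factors for the stationary Heston model with independent compound Poisson price jumps. We work under the strict Feller condition and a two-sided bound of the form $\exp(-c|x|^r)$ on the jump density; see \eqref{eq:feller} and \eqref{eq:tails}. Let $V_{p,h}$ be the infimum of the asymptotic variances of MM estimators of order $p$ for either of the two parameters, when the remaining parameters are known. Here the time span $T$ tends to infinity at a fixed sampling interval $h$, and errors are scaled by $\sqrt T$. We prove that
\begin{equation}\label{eq:main}
V_{p,h}\asymp \sqrt h+\tau^{-5/2}\qquad\text{uniformly in $p\ge4$ and small $h$,}
\end{equation}
for an explicit $\tau=\tau(p,h)$. The term $\sqrt h$ corresponds to the rate $n^{-1/4}$, and it is the only term when there are no jumps. For the normal jumps of the Bates model, with $H=\log(1/h)$,
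\[
\tau\asymp\sqrt p\quad(p\le H),\qquad\qquad \tau\asymp\sqrt{\log(p/h)}\,\log(ep/H)\quad(p\ge H).
\]
Thus normal jumps of any positive intensity raise the order needed for the best rate from $4$ to $\exp(ch^{-2/15})$. The lower bound in \eqref{eq:main} comes from a finite-sample inequality, and it remains valid when the other parameters are unknown.

Several ingredients have precedents. A fast mean-reverting shift of the variance, combined with conditioning on the Wiener processes that drive it, underlies the lower bounds of \citet{liu2026}, who credits the conditioning to \citet{hoffmann2002}. We use an infinitesimal shift of this kind. Differences of local variance estimates, which appear in our estimators, are standard in the high-frequency papers cited above. For a fixed exponential weight, polynomial inequalities governed by an integral like our $\tau$ are classical \citep{nevai1986,levin1992}, as is the Poisson integral method \citep{koosis1988}. Our weight depends on $h$, so we prove the estimates we need.

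Section 2 describes the model and proves the information inequality. Section 3 derives the lower bound for MM estimators and constructs estimators that attain it. Section 4 works out the standard jump distributions, and Section 5 concludes. Three auxiliary calculations are collected in the appendices.

\section{Affine Stochastic Volatility Model with Jumps}

\subsection{Baseline model and assumptions}

The asset price $s(t)$ and its variance $v(t)$ follow
\begin{align}
d\log s(t)&=dX(t)+dz(t),\qquad dX(t)=(\mu-v(t)/2)\,dt+\sqrt{v(t)}\,dw^s(t),\label{eq:price}\\
dv(t)&=k(\theta-v(t))\,dt+\sigma_v\sqrt{v(t)}\,dw^v(t),\label{eq:v}
\end{align}
where the Wiener processes $w^s$ and $w^v$ have correlation $\rho$. Throughout the paper,
\begin{equation}\label{eq:feller}
k,\theta,\sigma_v>0,\qquad \sigma_v^2<2k\theta,\qquad |\rho|<1,
\end{equation}
and $v(0)$ has the stationary gamma distribution and is independent of the Wiener processes. Then $v$ stays positive, $\E[1/v(t)]<\infty$, and $\E[e^{cv(t)}]<\infty$ for some $c>0$. The process $z$ is compound Poisson with rate $\lambda\ge0$ and is independent of everything else. Its jumps have a density $\varphi$ such that, for some $r,c_1,C_1>0$,
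\begin{equation}\label{eq:tails}
c_1e^{-C_1|x|^r}\le\varphi(x)\le C_1e^{-c_1|x|^r},\qquad x\in\mathbb R .
\end{equation}
Normal jumps have $r=2$, and the two-sided double exponential jumps of \citet{kou2002} have $r=1$.

Let $t_i\triangleq ih$, $\Delta_i\triangleq[t_{i-1},t_i)$ and $IV_i\triangleq\int_{\Delta_i}v(t)\,dt$. Over the span $T\triangleq Nh$ we observe the returns
\[
y_i=x_i+J_i,\qquad x_i\triangleq X(t_i)-X(t_{i-1}),\qquad J_i\triangleq z(t_i)-z(t_{i-1}),\qquad i=1,\dots,N .
\]
The unknown parameter is $\vt=(\alpha,\beta)\triangleq(\sigma_v^2,\rho\sigma_v)$, with true value $\vt_0$. Expectations and derivatives are taken at $\vt_0$ unless indicated otherwise, and $\|\cdot\|_q$ is the $L^q$ norm.

Positive constants $c,C$ may change from line to line. They may depend on $\vt_0,\mu,k,\theta,\lambda$ and $\varphi$, but never on $p$, $h$, $N$ or the polynomials under consideration. We write $a\asymp b$ for $cb\le a\le Cb$. We always assume $0<h\le h_0$, where $h_0\le1/e$ is a sufficiently small constant.

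We use two standard facts. First, the generator of $(X,v)$,
\[
\cA=(\mu-v/2)\partial_x+k(\theta-v)\partial_v+\tfrac12v\left(\partial_x^2+2\beta\partial_x\partial_v+\alpha\partial_v^2\right),
\]
does not raise the degree of a polynomial, and conditional expectations of polynomials are given by the matrix exponential $e^{t\cA}$ \citep{cuchiero2012}. In particular, all moments of returns are smooth in $\vt$. Second, $v$ is reversible and its generator $\cA_v$ has spectral gap $k$, the eigenfunctions being Laguerre polynomials \citep[Section 2.7]{bakry2014}. Let $G$ be a square-integrable function of the returns up to time $t$, and $G'$ one of the returns after time $t'\ge t$. The Markov property and the spectral gap give
\begin{equation}\label{eq:mix}
|\cov(G,G')|\le e^{-k(t'-t)}\,\big\|\E[G\mid v(t)]\big\|_2\,\big\|\E[G'\mid v(t')]\big\|_2 .
\end{equation}

\subsection{Information in the moments of returns}

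Define $Q(x)\triangleq1$ for $|x|\le1$ and, for $|x|\ge1$,
\[
Q(x)\triangleq\begin{cases}|x|^r,& r<1,\\ |x|\,\big(\min\{|x|^r,\log(|x|/h)\}\big)^{1-1/r},& r\ge1.\end{cases}
\]
For an integer $p\ge1$ and $\lambda>0$, let
\begin{equation}\label{eq:tau}
\tau\triangleq\int_1^\infty\frac{\min\{Q(x),p\}}{x^2}\,dx\in[1,p],\qquad \eps\triangleq\max\{\sqrt h,\tau^{-5/2}\}.
\end{equation}
For $\lambda=0$ we set $\tau\triangleq\infty$ and $\eps\triangleq\sqrt h$. We write $a$ for the point of $[1,\infty)$ at which $Q(a)=p$.

The law of $J_i$ has an atom $e^{-\lambda h}$ at zero, and its remaining part has density
\[
\varphi_h=e^{-\lambda h}\sum_{n\ge1}\frac{(\lambda h)^n}{n!}\varphi^{*n}.
\]
The following bounds, proved in Appendix A, explain the definition of $Q$.

\begin{lemma}\label{lem:density}
Let $\lambda>0$. Then $\varphi_h\ge ch\,e^{-CQ}$. If $r\ge1$, then also $\varphi_h\le Ch\,e^{-cQ}$.
\end{lemma}

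A polynomial responds to the diffusive part of a short return through its curvature near zero. The next lemma shows that it cannot do so without also responding to the jumps.

\begin{lemma}\label{lem:curv}
Let $\lambda>0$. Every real polynomial $P$ of degree at most $p$ satisfies
\[
P''(0)^2\le C\tau^5h^{-1}\int P(x)^2\varphi_h(x)\,dx .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:density}, it suffices to show that $\int P^2e^{-C_0Q}=1$ implies $|P''(0)|\le C\tau^{5/2}$, where $C_0$ is a fixed constant. We have $\int_{-a}^aP^2\le e^{C_0p}$. The $n$th Legendre polynomial is bounded by $(2|u|)^n$ at points $|u|\ge1$. Expanding $P$ on $[-a,a]$ and using the Cauchy--Schwarz inequality therefore gives
\[
P(x)^2\le\frac{(p+1)^2}{2a}\Big(\frac{2|x|}{a}\Big)^{2p}e^{C_0p},\qquad|x|\ge a .
\]
Put $\omega(x)=C_0Q(x)$ for $|x|\le a$ and $\omega(x)=C_2\,p\,(1+\log(|x|/a))$ for $|x|>a$. If the constant $C_2$ is large enough, then
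\[
\int P^2e^{-\omega}\le2,\qquad \int_{|x|\ge1}\frac{\omega(x)}{x^2}\,dx\le C\tau .
\]
Let $\zeta$ be non-real with $|\zeta|=1/(2\tau)$, and let $\mathcal K(x)=|\mathrm{Im}\,\zeta|/(\pi|x-\zeta|^2)$ be the Poisson kernel. It is a probability density, it is at most $1/(\pi|\mathrm{Im}\,\zeta|)$, and it is at most $1/(\tau x^2)$ for $|x|\ge1$. Hence $\int\omega\mathcal K\le C$. The inequality $\log|P(\zeta)|\le\int\mathcal K\log|P|$ holds for each linear factor of $P$, and so for $P$. By Jensen's inequality,
\[
\log|P(\zeta)|^2\le\int\mathcal K\log(P^2e^{-\omega})+\int\omega\mathcal K\le\log\frac{2}{\pi|\mathrm{Im}\,\zeta|}+C .
\]
Thus $|P(e^{\mathrm i\phi}/(2\tau))|\le C\sqrt\tau\,|\sin\phi|^{-1/2}$, which is integrable in $\phi$. Cauchy's formula on this circle gives $|P''(0)|\le C\tau^{5/2}$.
\end{proof}

\begin{lemma}\label{lem:onestep}
Let $u>0$ and $Z=\sqrt u\,\xi+J_1$, where $\xi$ is standard normal and independent of $J_1$. Every real polynomial $P$ of degree at most $p$ satisfies
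\[
(\E[P''(Z)])^2\le C\kappa(u)\var(P(Z)),\qquad \kappa(u)\triangleq\min\Big\{\frac1{u^2},\ \frac{\tau^5}{h}+\frac h{u^2}\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $\E[P(Z)]=0$. For any event $B$ determined by $J_1$, Gaussian integration by parts gives
\[
|\E[1_BP''(Z)]|=u^{-1}|\E[1_B(\xi^2-1)P(Z)]|\le u^{-1}\sqrt{2\Pr(B)}\,\|P(Z)\|_2 .
\]
The sure event gives the first bound. For the second, let $\lambda>0$ and $B=\{J_1\ne0\}$, so that $\Pr(B)\le\lambda h$. On the complement, Lemma \ref{lem:curv} applied to $P(\sqrt u\,\xi+\cdot)$ gives
\[
(\E[1_{B^c}P''(Z)])^2\le\E[P''(\sqrt u\,\xi)^2]\le C\tau^5h^{-1}\E[1_BP(Z)^2].\qedhere
\]
\end{proof}

We can now pass from one return to the whole sample.

\begin{theorem}\label{thm:info}
Assume \eqref{eq:feller} and \eqref{eq:tails}, and let $N,p\ge1$ and $h\le h_0$. Let $F$ be a real polynomial in $y_1,\dots,y_N$, with coefficients not depending on $\vt$, whose degree in each single variable is at most $p$. Then
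\begin{equation}\label{eq:info}
\big|\nabla_\vt\E_\vt[F]\big|^2\le C\Big(1+\frac T\eps\Big)\var(F).
\end{equation}
\end{theorem}

\begin{proof}
Fix a unit vector $(\dot\alpha,\dot\beta)$, and let $D$ be the derivative of $\E_\vt[F]$ in this direction. We realize the model with
\[
w^s=\rho w^v+\bar\rho\,(w^1+w^2),\qquad\bar\rho\triangleq\sqrt{(1-\rho^2)/2},
\]
where $w^v,w^1,w^2$ are independent Wiener processes. Let $(\cF_t)$ be generated by them and $v(0)$. Integrals without limits are over $[0,T]$.

\medskip\noindent\emph{Step 1: the derivative and the variance.}
Let $\bar F(x_1,\dots,x_N)$ be the polynomial obtained by averaging $F$ over the jumps. For $t\in\Delta_i$,
\[
M(t)\triangleq\E[\bar F\mid\cF_t]=\Phi\big(t;x_1,\dots,x_{i-1};X(t)-X(t_{i-1}),v(t)\big).
\]
Here $\Phi$ is polynomial in all arguments but $t$, and it solves $\partial_t\Phi+\cA\Phi=0$ in its last two arguments $(x,v)$. At the sampling times it satisfies
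\begin{equation}\label{eq:match}
\Phi(t_i-;x_1,\dots,x_{i-1};x,v)=\Phi(t_i;x_1,\dots,x_{i-1},x;0,v),
\end{equation}
and at $T$ it equals $\bar F$, which does not involve $v$. Subscripts on $\Phi$ denote derivatives in $(x,v)$, evaluated along the path. Since $\cA$ commutes with $\partial_x$,
\begin{equation}\label{eq:phixx}
\Phi_{xx}(t)=\E[\partial_i^2\bar F\mid\cF_t],\qquad t\in\Delta_i ,
\end{equation}
where $\partial_i$ differentiates in the $i$th variable. The It\^o isometry and $\beta^2<\alpha$ give
\begin{equation}\label{eq:energy}
\var(M(0))+c\,\E\int v(\Phi_x^2+\Phi_v^2)\,dt\le\var(\bar F)\le\var(F).
\end{equation}
The derivative of $e^{h\cA}$ in our direction is $\int_0^he^{t\cA}\dot\cA e^{(h-t)\cA}dt$, where $\dot\cA=v(\dot\beta\partial_x\partial_v+\frac12\dot\alpha\partial_v^2)$. Applying this on each sampling interval, we get
\begin{equation}\label{eq:duhamel}
D=\cov(M(0),S_0)+\E\int v\big(\dot\beta\Phi_{xv}+\tfrac12\dot\alpha\Phi_{vv}\big)\,dt ,
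\end{equation}
where $S_0$ is the score of the gamma law of $v(0)$. The first term is at most $C\sqrt{\var(F)}$ in absolute value.

\medskip\noindent\emph{Step 2: an auxiliary process.}
Let $b_1(y)=(\dot\alpha-\alpha y)/(2\sigma_v)$ and $b_2(y)=(\dot\beta-\rho b_1(y))/\bar\rho$. Choose a constant $K$ with $b_1(y)^2+b_2(y)^2\le K(1+y^2)$. Since $v$ is positive and continuous, the linear equation
\[
dY=-\Big(\frac1\eps+\frac Kv\Big)Y\,dt+dM^Y,\qquad dM^Y=\frac{b_1(Y)\,dw^v+b_2(Y)\,dw^1}{\sqrt v},\qquad Y(0)=0,
\]
has a unique solution. It is measurable with respect to $\cH\triangleq\sigma(v(0),w^v,w^1)$. Put $U=vY$. We have $d\langle Y,X\rangle=\dot\beta\,dt$ and $d\langle Y,v\rangle=\frac12(\dot\alpha-\alpha Y)\,dt$, and therefore
\begin{equation}\label{eq:brackets}
d\langle U,X\rangle=(\dot\beta v+\beta U)\,dt,\qquad d\langle U,v\rangle=\tfrac12(\dot\alpha v+\alpha U)\,dt .
\end{equation}
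Also $d\langle U\rangle\le Cv(1+Y^2)\,dt$, and the drift of $U$ is $b-kU$, where
\[
b\triangleq-U/\eps+(k\theta-K-\alpha/2)Y+\dot\alpha/2 .
\]
The drift of $Y^2$ is at most $-2Y^2/\eps-KY^2/v+K/v$. The drift of $U^2$ is at most
\[
-2U^2/\eps+Cv(1+Y^2)\le-U^2/\eps+Cv+C\eps Y^2,
\]
because $vY^2=UY$. Localization, monotone convergence and $\E[1/v]<\infty$ now yield
\begin{equation}\label{eq:YU}
\E\int(Y^2+U^2)\,dt\le C\eps T,\qquad\E\int\frac{1+Y^2}{v}\,dt\le CT .
\end{equation}
Since $U^2/v=UY$ and $\eps\le1$, it follows that
\begin{equation}\label{eq:bcost}
\E\int\frac{b^2+U^2}{v}\,dt\le\frac{CT}{\eps}.
\end{equation}

Next let $IU_i\triangleq\int_{\Delta_i}U\,dt$. We claim that
\begin{equation}\label{eq:IU}
\sum_{i=1}^N\E[IU_i^2]\le Ch\eps T,\qquad\sum_{i=1}^N\E\Big[\frac{IU_i^2}{IV_i^2}\Big]\le\frac{C\eps T}{h}.
\end{equation}
The first bound follows from \eqref{eq:YU} and the Cauchy--Schwarz inequality. For the second, note that $|IU_i|\le IV_i\sup_{\Delta_i}|Y|$. The drift of $Y$ points towards zero. Starting from the last zero of $Y$ in $[t',t]$, or from $t'$ if there is none, we obtain
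\[
|Y(t)|\le|Y(t')|+2\sup_{t'\le u\le t}|M^Y(u)-M^Y(t')| .
\]
For $i\ge2$, square this, average over $t'\in\Delta_{i-1}$ and use Doob's inequality to get
\[
\E\Big[\sup_{\Delta_i}Y^2\Big]\le\frac2h\,\E\int_{\Delta_{i-1}}Y^2\,dt+C\,\E\int_{\Delta_{i-1}\cup\Delta_i}\frac{1+Y^2}v\,dt .
\]
Taking $t'=0$ gives the same bound for $i=1$ with $\Delta_0$ empty. Summing over $i$ and using \eqref{eq:YU} and $h\le\eps$ proves \eqref{eq:IU}.

\medskip\noindent\emph{Step 3: integration by parts in time.}
By \eqref{eq:match}, the process $\Phi_v$ is continuous on $[0,T]$, and it vanishes at $T$. Differentiating $\partial_t\Phi+\cA\Phi=0$ in $v$ shows that its drift is
\[
k\Phi_v+\tfrac12\Phi_x-\tfrac12\Phi_{xx}-\beta\Phi_{xv}-\tfrac12\alpha\Phi_{vv}.
\]
Moreover, $d\langle U,\Phi_v\rangle=\Phi_{xv}\,d\langle U,X\rangle+\Phi_{vv}\,d\langle U,v\rangle$. By \eqref{eq:brackets}, the drift of the product $U\Phi_v$ is therefore
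\[
b\Phi_v+\tfrac12U\Phi_x-\tfrac12U\Phi_{xx}+v\big(\dot\beta\Phi_{xv}+\tfrac12\dot\alpha\Phi_{vv}\big).
\]
The bracket of $U\Phi_v$ at time $T$ is at most $\Xi\int(1+Y^2)\,dt$, where $\Xi$ is a polynomial in $\sup_{[0,T]}(|X-X(0)|+v)$ and has all moments. By \eqref{eq:YU}, the square root of the bracket is integrable, so the local martingale part has mean zero. As $U\Phi_v$ vanishes at both $0$ and $T$, we conclude, using \eqref{eq:phixx}, that
\begin{equation}\label{eq:ibp}
\E\int v\big(\dot\beta\Phi_{xv}+\tfrac12\dot\alpha\Phi_{vv}\big)\,dt=-\E\int\big(b\Phi_v+\tfrac12U\Phi_x\big)\,dt+\frac12\sum_{i=1}^N\E[IU_i\,\partial_i^2F].
\end{equation}
By \eqref{eq:energy} and \eqref{eq:bcost}, the first term on the right is at most $C\sqrt{T\var(F)/\eps}$ in absolute value.

\medskip\noindent\emph{Step 4: the sum in \eqref{eq:ibp}.}
Given $\cH$, the returns are independent. Each $y_i$ is then a constant plus $\sqrt{u_i}\,\xi_i+J_i$, where $u_i=\bar\rho^2IV_i$ and $\xi_i$ is standard normal. Averaging $F$ over the other returns gives a polynomial $P_i(y_i)$ of degree at most $p$, and $\E[\partial_i^2F\mid\cH]=\E[P_i''(y_i)\mid\cH]$. After centering, the $P_i(y_i)$ are the conditional projections of $F$ on mutually orthogonal subspaces. Hence
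\[
\sum_i\var(P_i(y_i)\mid\cH)\le\var(F\mid\cH).
\]
Since $IU_i$ is $\cH$-measurable, Lemma \ref{lem:onestep}, the Cauchy--Schwarz inequality and \eqref{eq:IU} give
\[
\Big(\sum_i\E[IU_i\,\partial_i^2F]\Big)^2\le C\var(F)\sum_i\E[IU_i^2\kappa(u_i)]\le C\var(F)\,\eps T\min\{h^{-1},\tau^5\}.
\]
The minimum equals $\eps^{-2}$. Together with \eqref{eq:duhamel} and \eqref{eq:ibp}, this proves \eqref{eq:info}.
\end{proof}

\section{Parameter estimation}

Let $\chi(\vt)$ be a fixed, continuously differentiable real function with $\nabla\chi(\vt_0)\ne0$. The main examples are $\sigma_v=\sqrt\alpha$ and $\rho=\beta/\sqrt\alpha$. Constants may now depend on $\chi$ as well.

Let $f$ be a finite vector of polynomials of total degree at most $p$ in $L$ consecutive returns, and put
\[
\gamma(\vt)\triangleq\E_\vt[f(y_1,\dots,y_L)],\qquad\hat\gamma\triangleq\frac1{N-L+1}\sum_{i=1}^{N-L+1}f(y_i,\dots,y_{i+L-1}).
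\]
An \emph{MM estimator of order $p$} of $\chi$ is a statistic $\hat\chi=\psi(\hat\gamma)$, where $\psi$ is continuously differentiable near $\gamma(\vt_0)$ and $\psi(\gamma(\vt))=\chi(\vt)$ for all $\vt$ near $\vt_0$. The number $L$, the vector $f$ and the map $\psi$ are arbitrary and may depend on $p$ and $h$. Up to end effects, the estimators of \citet{wu2024} have this form with $p=3$ wherever their formulas are differentiable. Under the usual rank condition, a generalized method of moments estimator based on $f$ has the same influence function as an estimator of this form, whatever its weighting matrix.

By \eqref{eq:mix}, the returns are strongly mixing at an exponential rate, and they have all moments. The central limit theorem for such stationary sequences \citep[Theorem 1.7]{ibragimov1962} and the delta method give, for fixed $h$ and $N\to\infty$,
\[
\sqrt T\,(\hat\chi-\chi(\vt_0))\overset{d}{\to}\mathcal N\big(0,h\Gamma(f^*)\big),\qquad f^*\triangleq\nabla\psi(\gamma(\vt_0))^{\top}f .
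\]
Here $\Gamma(f^*)$ is the sum over all integer lags of the autocovariances of $f^*(y_i,\dots,y_{i+L-1})$. We define $V_{p,h}$ as the infimum of $h\Gamma(f^*)$ over all MM estimators of order $p$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:feller} and \eqref{eq:tails}. Then $V_{p,h}\ge c\,\eps$ for all $p\ge1$ and $h\le h_0$.
\end{theorem}

\begin{proof}
The chain rule gives $\nabla_\vt\E_\vt[f^*]=\nabla\chi$ at $\vt_0$. Applying Theorem \ref{thm:info} to $F=\sum_{i=1}^nf^*(y_i,\dots,y_{i+L-1})$, we get
\[
n^2|\nabla\chi|^2\le C\big(1+(n+L)h/\eps\big)\var(F).
\]
Divide by $n^2$ and use $\var(F)/n\to\Gamma(f^*)$ to obtain $|\nabla\chi|^2\le Ch\Gamma(f^*)/\eps$.
\end{proof}

\begin{remark}
The bound also holds when $\mu,k,\theta$ and the jump law are unknown, because an MM estimator for the larger model is one for our submodel. The proof only needs each single return to enter with a power of at most $p$; the total degree may be arbitrary.
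\end{remark}

To attain the bound, we replace squared returns by a polynomial that is close to $x^2$ near zero and small on most jumps. It is constructed in Appendix B.

\begin{lemma}\label{lem:filter}
For $p\ge4$, there are a number $\nu\in[1,h^{-1/5}]$ with $\nu\ge c\min\{\tau,h^{-1/5}\}$ and a polynomial $g$ of degree at most $p/2$, not depending on $\vt$, such that for all real $x$,
\begin{align}
\big|\E[g(x+J_1)]-x^2\big|&\le C\,(h|x|+\nu^2x^4)\,e^{C\nu|x|},\label{eq:gmean}\\
\var(g(x+J_1))&\le Ch\,(\nu^{-5}+x^4)\,e^{C\nu|x|}.\label{eq:gvar}
\end{align}
\end{lemma}

Let $c_0\le1/2$ be a small constant, fixed below, and put $m=\lceil c_0\nu^{-5/2}/h\rceil$ and $\ell=mh$. Then
\begin{equation}\label{eq:ell}
\ell\le c_0+h,\qquad\sqrt h\le\nu^{-5/2}\le C\ell,\qquad \ell\le C\eps .
\end{equation}
Split $y_1,\dots,y_{4m}$ into four consecutive blocks of length $m$, and define
\[
G_j\triangleq\frac1\ell\sum_{i\in\text{block }j}g(y_i)\quad(j=1,\dots,4),\qquad R\triangleq\sum_{i\in\text{block }2}(y_i-\E[J_1]).
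\]
We use the vector $f=(f_0,f_1,f_2)$ of polynomials of degree at most $p$ given by
\begin{equation}\label{eq:f}
f_0=G_1,\qquad f_1=\frac{(G_3-G_1)(G_4-G_2)}{\ell},\qquad f_2=\frac{R\,(G_3-G_1)}{\ell}.
\end{equation}
Let $\Lambda(\vt)\triangleq(\gamma_1(\vt)/\gamma_0(\vt),\gamma_2(\vt)/\gamma_0(\vt))$. The estimator is
\begin{equation}\label{eq:est}
\hat\vt=\Lambda^{-1}\big(\hat\gamma_1/\hat\gamma_0,\ \hat\gamma_2/\hat\gamma_0\big),
\end{equation}
where $\Lambda^{-1}$ is the local inverse near $\Lambda(\vt_0)$.

Write $G_j^\circ$, $R^\circ$ and $f^\circ$ for the same statistics with $g(y_i)$ replaced by $x_i^2$ and $y_i-\E[J_1]$ by $x_i$. Their properties are derived in Appendix C.

\begin{lemma}\label{lem:heston}
The following hold uniformly in $m\ge1$ and $h$ with $\ell=mh\le1$.
\begin{itemize}
\item[(i)] Both $\E_\vt[f^\circ\mid v(0)=v]$ and $\E_\vt[f^\circ\mid v(4\ell)=v]$ equal $(1,\alpha,\beta)v$ plus a vector of polynomials in $v$ of degree at most $4$. The coefficients of these polynomials and their first $\vt$-derivatives are bounded by $C\ell$ at $\vt_0$.
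\item[(ii)] $\|G_1^\circ\|_4\le C$, $\|R^\circ\|_4\le C\sqrt\ell$, and $\|G_{j+2}^\circ-G_j^\circ\|_4\le C(\sqrt\ell+\sqrt{h/\ell})$ for $j=1,2$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:feller} and \eqref{eq:tails}, with $\mu,k,\theta,\lambda,\varphi$ known. If $c_0$ and $h_0$ are small enough, then for all $p\ge4$ and $h\le h_0$, the statistic $\chi(\hat\vt)$ is an MM estimator of order $p$ with asymptotic variance at most $C\eps$. Consequently,
\[
V_{p,h}\asymp\sqrt h+\tau^{-5/2},\qquad p\ge4,\quad h\le h_0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: comparison with $f^\circ$.} Let $I_1=\int_{\Delta_1}\sqrt v\,dw^s$. The exponential supermartingale, the Cauchy--Schwarz inequality and Jensen's inequality give
\[
(\E[e^{uI_1}])^2\le\E[e^{2u^2IV_1}]\le\E[e^{2u^2hv(0)}].
\]
Hence $\E[e^{c|x_1|/\sqrt h}]\le C$. Since $\nu\le h^{-1/5}$, it follows for small $h_0$ that
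\begin{equation}\label{eq:xmom}
\big\||x_1|^de^{C\nu|x_1|}\big\|_4\le Ch^{d/2},\qquad0\le d\le4 .
\end{equation}
A bar will denote expectation given the path of $(X,v)$. Given this path, the two factors in $f_1$ are independent, and so are those in $f_2$. Thus $\bar f$ is obtained by substituting $\bar G_j$ and $\bar R=R^\circ$ in \eqref{eq:f}. By \eqref{eq:gmean} and \eqref{eq:xmom},
\[
\|\bar G_j-G_j^\circ\|_4\le C(\sqrt h+\nu^2h)\le C\sqrt h .
\]
Lemma \ref{lem:heston}(ii) and \eqref{eq:ell} then give
\begin{equation}\label{eq:close}
\|\bar f-f^\circ\|_2\le C\sqrt{h/\ell}\le Ch^{1/4}\le C\sqrt\ell .
\end{equation}

\emph{Step 2: the Jacobian.} Each component of $\bar f-f^\circ$ is a polynomial in the jump-free returns $x_1,\dots,x_{4m}$, with coefficients not depending on $\vt$. Theorem \ref{thm:info} with $\lambda=0$ and $T=4\ell$ shows that
\[
\big|\nabla_\vt\E_\vt[\bar f-f^\circ]\big|\le C\big(1+\ell/\sqrt h\big)^{1/2}\sqrt{h/\ell}\le Ch^{1/4}.
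\]
By Lemma \ref{lem:heston}(i), the function $\gamma(\vt)-\theta(1,\alpha,\beta)$ and its first derivatives are therefore bounded at $\vt_0$ by $C_*\ell+Ch^{1/4}$, where $C_*$ does not depend on $c_0$. Choose first $c_0$ and then $h_0$ so small that $\gamma_0(\vt_0)\ge\theta/2$ and the Jacobian $\Lambda'(\vt_0)$ is within $1/2$ of the identity in operator norm. By the inverse function theorem, $\chi(\hat\vt)$ is an MM estimator of order $p$. Its $f^*$ is a linear combination, with bounded coefficients, of
\[
e_j\triangleq f_j-\Lambda_j(\vt_0)f_0,\qquad j=1,2 .
\]
It remains to show that $h\Gamma(e_j)\le C\ell$.

\emph{Step 3: overlapping windows.} For $j=1,2$, the conditional second moment of $G_{j+2}-G_j$ given $(X,v)$ is
\[
(\bar G_{j+2}-\bar G_j)^2+\ell^{-2}\sum_{i\in\text{blocks }j,\,j+2}\var(g(y_i)\mid x_i).
\]
By Step 1, \eqref{eq:gvar} and \eqref{eq:ell}, its $L^2$ norm is at most $C\ell+C(\nu^{-5}+h^2)/\ell\le C\ell$. The conditional second moment of $R$ is $(R^\circ)^2+m\var(J_1)$, whose $L^2$ norm is also at most $C\ell$. Conditional independence of the factors gives $\|f_1\|_2+\|f_2\|_2\le C$. Likewise $\|f_0\|_2\le C$. Hence every autocovariance of $e_j$ is bounded by $C$.

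\emph{Step 4: disjoint windows.} By Lemma \ref{lem:heston}(i) and \eqref{eq:close}, we have $|\Lambda(\vt_0)-\vt_0|\le C\sqrt\ell$. The leading terms $(1,\alpha,\beta)v$ therefore cancel in $e_j$ up to this order, and
\[
\big\|\E[e_j\mid v(0)]\big\|_2+\big\|\E[e_j\mid v(4\ell)]\big\|_2\le C\sqrt\ell .
\]
By \eqref{eq:mix}, the autocovariance of $e_j$ at a lag $n\ge4m$ is at most $C\ell e^{-k(n-4m)h}$ in absolute value. Altogether,
\[
h\Gamma(e_j)\le Cmh+C\ell h\sum_{n\ge0}e^{-knh}\le C\ell\le C\eps .
\]
The last assertion follows from Theorem \ref{thm:lower}.
\end{proof}

\section{Examples}

Let $\lambda>0$ and $H=\log(1/h)$. The integral \eqref{eq:tau} is evaluated in Appendix A:
\begin{equation}\label{eq:taueval}
\tau\asymp\begin{cases}
1,&r<1,\\
\log(ep),&r=1,\\
p^{1-1/r},&r>1,\ p\le H,\\
[\log(p/h)]^{1-1/r}\log(ep/H),&r>1,\ p\ge H .
\end{cases}
\end{equation}
Table \ref{tab:rates} lists the resulting variances.

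\begin{table}[ht]
\centering
\caption{Best asymptotic variance of MM estimators of order $p\ge4$ for $\sigma_v$ or $\rho$, under the assumptions of Theorem \ref{thm:upper}}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Jumps & Order of $V_{p,h}$\\
\midrule
none & $\sqrt h$\\
normal, $p\le H$ & $p^{-5/4}$\\
normal, $p\ge H$ & $\sqrt h+[\log(p/h)]^{-5/4}[\log(ep/H)]^{-5/2}$\\
double exponential & $\sqrt h+(\log p)^{-5/2}$\\
tail exponent $r<1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:upper}, let $\lambda>0$, $p=p(h)\ge4$ and $h\to0$.
\begin{itemize}
\item[(i)] $V_{p,h}\to0$ if and only if $r\ge1$ and $p\to\infty$.
\item[(ii)] For $r\ge1$, $V_{p,h}=O(\sqrt h)$ if and only if $\liminf h^{r/(10r-5)}\log p>0$. The exponent is $2/15$ for normal jumps and $1/5$ for double exponential jumps.
\item[(iii)] If $\log p\asymp\log(1/h)$, then $V_{p,h}\asymp H^{-15/4}$ for normal jumps and $V_{p,h}\asymp H^{-5/2}$ for double exponential jumps.
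\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (iii) follow by substituting \eqref{eq:taueval} in Theorem \ref{thm:upper}. For (ii), $V_{p,h}=O(\sqrt h)$ is equivalent to $\liminf h^{1/5}\tau>0$. By \eqref{eq:taueval}, we always have $\tau\le C(H+\log p)^{2-1/r}$, and we have $\tau\asymp(\log p)^{2-1/r}$ when $p\ge1/h$. It remains to note that $5(2-1/r)=(10r-5)/r$.
\end{proof}

\begin{remark}
The normal density alone would correspond to $Q(x)=x^2$ and $\tau\asymp\sqrt p$, which would suggest that $p\asymp h^{-2/5}$ is enough. The exponential threshold is caused by intervals that contain several jumps. They have probability $O(h^2)$, but they determine the tails of $\varphi_h$, and hence $\tau$, once $p$ is large compared with $\log(1/h)$.
\end{remark}

\section{Conclusion}

Under \eqref{eq:feller} and \eqref{eq:tails}, and with the other parameters known, we have determined the best accuracy of MM estimators of $\sigma_v$ and $\rho$ up to constant factors, for every order $p\ge4$ and every small sampling interval. In the Heston model, three moments of order at most four already give the best rate. With price jumps, exact formulas for moments of all orders are of much less help. For normal or double exponential jumps, an order polynomial in $1/h$ reduces the variance only by a power of $\log(1/h)$, however many moments and lags are used. Our constants depend on the model and are not sharp. The lower bound covers unknown drift and jump parameters, but we have not proved a matching upper bound in that case. This question, and models with jumps in the variance, are left for future work.

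\appendix
\section*{Appendix A: The jump density and the computation of $\tau$}

\begin{proof}[Proof of Lemma \ref{lem:density}]
For $r\ge1$ and $|x|\ge1$, put $L_x=\log(|x|/h)\ge1$ and $n_0=|x|L_x^{-1/r}$. Then $Q(x)=\min\{|x|^r,n_0L_x\}$.

The term $n=1$ of $\varphi_h$ gives the lower bound whenever $Q(x)\ge|x|^r$. In the remaining case, $r>1$, $|x|>1$, $n_0>1$ and $Q(x)=n_0L_x$. Take $n=\lceil n_0\rceil$, so that $n\le2n_0\le2|x|$. In the convolution integral, restrict the $j$th partial sum to within $1/2$ of $jx/n$ for $1\le j<n$. Each jump is then at most $1+|x|/n\le2L_x^{1/r}$ in size, so $\varphi^{*n}(x)\ge e^{-CnL_x}$. Also
\[
\frac{(\lambda h)^n}{n!}\ge\Big(\frac{\lambda h}{2|x|}\Big)^n\ge e^{-CnL_x}.
\]
Since $nL_x\le2Q(x)$, the lower bound follows.

Now let $r\ge1$. Jumps $u_1,\dots,u_n$ with sum $x$ satisfy $\sum_j|u_j|^r\ge|x|^rn^{1-r}$. Using half of the exponent in \eqref{eq:tails} for this bound and the other half for the integration, we get
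\[
\varphi_h(x)\le h\sum_{n\ge1}C^n\,\frac{h^{n-1}}{n!}\exp\big(-\tfrac12c_1|x|^rn^{1-r}\big).
\]
This settles $|x|\le1$. Let $|x|\ge1$. If $n\le\max\{1,n_0\}$, then $|x|^rn^{1-r}\ge Q(x)$. Otherwise $n\ge2$ and $\log(n/h)\ge L_x-r^{-1}\log L_x\ge L_x/2$, so that
\[
\frac{h^{n-1}}{n!}\le e^nn^{-n/2}(h/n)^{n/2}\le e^nn^{-n/2}e^{-n_0L_x/4}\le e^nn^{-n/2}e^{-Q(x)/4}.
\]
Summation over $n$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of \eqref{eq:taueval}]
We have $\tau=\int_1^aQ(x)x^{-2}dx+p/a$. In the first three cases $Q(x)=x^r$ on $[1,a]$, and the formulas follow by integration. Let $r>1$ and $p\ge H$, and put $r'=1-1/r$ and $a_0=H^{1/r}\le a$. The integral over $[1,a_0]$ is at most $CH^{r'}$. For $x\ge a_0$ we have $x^r\ge\max\{H,\log x\}$, and so $Q(x)/x\asymp(H+\log x)^{r'}$. Hence
\[
\tau\asymp(H+\log a)^{r'}\log(ea/a_0),\qquad\frac pH\asymp\frac a{a_0}\Big(1+\frac{\log a}H\Big)^{r'}.
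\]
Since $1\le1+(\log a)/H\le2+\log(a/a_0)$, the second relation gives $\log(ep/H)\asymp\log(ea/a_0)$. Adding $H$ to both sides gives $H+\log p\asymp H+\log a$, which completes the proof.
\end{proof}

\section*{Appendix B: A polynomial that suppresses jumps}

Here we prove Lemma \ref{lem:filter}. If $\lambda=0$, take $g(x)=x^2$ and $\nu=h^{-1/5}$. If $\lambda>0$ and $\tau$ is at most a constant $\tau_0$, take $g(x)=x^2-\E[J_1^2]$ and $\nu=1$. The bounds then follow from $\E[|J_1|^d]\le Ch$ for $1\le d\le4$. This covers $r<1$. We may therefore assume $r\ge1$ and $p\ge\tau>\tau_0$, with $\tau_0$ large. The idea is to approximate $\sin^3(\nu x)/(\nu^3x)$ by using one Taylor polynomial for each dyadic scale. Small constants $\delta$ and $\eta_0$, and then $\tau_0$, are fixed in this order.

\medskip\noindent\emph{Construction.}
The function $Q(x)/x$ is nondecreasing on $[1,\infty)$, and $|x|\le Q(x)$ and $Q(2x)\le2^rQ(x)$ for all $x$. Let $j$ range over the integers with $1\le2^j\le a$, and put $q_j=Q(2^j)$ and $\Sigma=\sum_jq_j2^{-j}$. These properties imply $a\le p$, $\sum_jq_j\le2p$ and $\Sigma\ge c\tau$. Define
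\[
\eta=\min\{\eta_0,h^{-1/5}/\Sigma\},\qquad\nu_j=\eta q_j2^{-j},\qquad\nu=\sum_j\nu_j,\qquad d_j=\lceil e\eta q_j\rceil+2 .
\]
Then $\nu=\min\{\eta_0\Sigma,h^{-1/5}\}$ has the required size, and $\nu\ge1$ for large $\tau_0$. Let
\[
\Theta(x)=\prod_j\sum_{n=0}^{d_j-1}\frac{(\mathrm i\nu_jx)^n}{n!},\qquad S(x)=\mathrm{Im}\,\Theta(x),\qquad g_0(x)=\frac{S(x)^3}{\nu^3x},
\]
and $g=g_0-\E[g_0(J_1)]$. Since $S(0)=0$, the function $g_0$ is a polynomial with $g_0(0)=0$. Its degree is at most $3\sum_jd_j\le6e\eta_0p+9(1+\log_2p)$. This is at most $p/2$ for small $\eta_0$ and large $\tau_0$.

\medskip\noindent\emph{Pointwise bounds.}
For real $x$ and an integer $d\ge e\eta q_j$, the first $d$ Taylor terms approximate $e^{\mathrm i\nu_jx}$ with error at most $|\nu_jx|^d/d!\le(|x|/2^j)^d$. We use this with $d=d_j$ and $d=d_j-1$. Writing $\Pi(x)=\prod_j(1+(|x|/2^j)^{d_j})$, we obtain
\[
|\Theta(x)|\le\Pi(x),\qquad|\Theta'(x)|\le2\nu\Pi(x),\qquad|\Theta(x)-e^{\mathrm i\nu x}|\le\Pi(x)-1 .
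\]
As $d_j\ge3$, we have $\Pi(x)-1\le C|x|^3$ for $|x|\le1$. For $2^j\le|x|$ we have $q_j\le2^jQ(x)/|x|$, and so
\[
\log\Pi(x)\le2+\sum_{j:\,2^j\le|x|}(e\eta q_j+3)\log\frac{2|x|}{2^j}\le C\eta Q(x)+C\log^2(2+|x|),
\]
with absolute constants. For small $\eta_0$, this gives $\Pi\le Ce^{\delta Q/3}$. The power series also give $|\Theta(x)|\le e^{\nu|x|}$ and $|\Theta'(x)|\le\nu e^{\nu|x|}$. Let
\[
W(x)=\exp\big(\min\{\delta Q(x),3\nu|x|\}\big),
\]
which is nondecreasing in $|x|$. Then $|S'|\le C\nu W^{1/3}$ and $|S(x)|\le C\min\{1,\nu|x|\}W(x)^{1/3}$. Consequently,
\begin{equation}\label{eq:g0}
|g_0(x)|\le\frac{Cx^2W(x)}{(1+\nu|x|)^3},\qquad|g_0'(x)|\le CW(x),\qquad|g_0(x)-x^2|\le C\nu^2x^4W(x).
\end{equation}
For $|x|\le1/\nu$, the last bound follows from $S(x)=\sin(\nu x)+O(|x|^3)=\nu x(1+O(\nu^2x^2))$. For $|x|>1/\nu$, it follows from the first bound.

\medskip\noindent\emph{Averaging over the jumps.}
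Considering $|x|\le|u|$ and $|x|>|u|$ separately, we find $W(x+u)\le\exp(2^r\delta Q(u)+6\nu|x|)$. By Lemma \ref{lem:density}, $\delta$ can be fixed so that
\begin{equation}\label{eq:W}
W(x+u)^2\varphi_h(u)\le Ch\,e^{12\nu|x|}e^{-c|u|}.
\end{equation}
Now
\[
\E[g(x+J_1)]-x^2=e^{-\lambda h}g_0(x)-x^2+\int\big(g_0(x+u)-g_0(u)\big)\varphi_h(u)\,du .
\]
By \eqref{eq:g0}, \eqref{eq:W} and the mean value theorem, this is at most $C(hx^2+\nu^2x^4+h|x|)e^{12\nu|x|}$ in absolute value, which proves \eqref{eq:gmean}. Finally,
\begin{align*}
\var(g(x+J_1))&\le\int\big(g_0(x+u)-g_0(x)\big)^2\varphi_h(u)\,du\\
&\le Che^{12\nu|x|}\Big(\int\frac{u^4\,du}{(1+\nu|u|)^6}+x^4\Big).
\end{align*}
The last integral is a constant times $\nu^{-5}$, which proves \eqref{eq:gvar}.\qed

\section*{Appendix C: Moments of the block statistics without jumps}

Here we prove Lemma \ref{lem:heston}. For $d\in\{1,2\}$ and a polynomial $q(v)$, define
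\[
(B_{d,h}q)(v)\triangleq h^{-1}\E_\vt[x_1^d\,q(v(h))\mid v(0)=v]=h^{-1}\big(e^{h\cA}(x^dq)\big)(0,v).
\]
Since $x^dq$ vanishes at $x=0$, the coefficients of this polynomial extend smoothly in $(h,\vt)$ to $h=0$, where
\[
B_{2,0}q=vq,\qquad B_{1,0}q=(\mu-v/2)q+\beta vq' .
\]
For $i<j$, put $u=(i-1)h$ and $u'=(j-i-1)h$. The Markov property gives
\[
h^{-2}\E_\vt[x_i^dx_j^{d'}\mid v(0)=v]=\Psi_{dd'}(h,u,u')\triangleq e^{u\cA_v}B_{d,h}\,e^{u'\cA_v}B_{d',h}1 .
\]
This is a polynomial in $v$ of degree at most $4$, with coefficients smooth in $(h,u,u',\vt)$. Below, $O(\ell)$ denotes a remainder of the kind described in part (i).

The conditional mean of $f_0^\circ$ is an average of terms $e^{u\cA_v}B_{2,h}1=v+O(\ell)$. That of $f_2^\circ$ is an average of values of $\Psi_{12}$ minus an average of values of $\Psi_{21}$. It therefore equals
\[
B_{1,0}v-B_{2,0}(\mu-v/2)+O(\ell)=\beta v+O(\ell).
\]
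Next, $\ell f_1^\circ=G_3^\circ G_4^\circ-G_2^\circ G_3^\circ-G_1^\circ G_4^\circ+G_1^\circ G_2^\circ$. The conditional mean of $f_1^\circ$ is thus the average, over $i$ in block 1 and $j$ in block 2, of
\[
\ell^{-1}\big[\Psi_{22}(h,u+2\ell,u')-\Psi_{22}(h,u+\ell,u')-\Psi_{22}(h,u,u'+2\ell)+\Psi_{22}(h,u,u')\big].
\]
By Taylor's formula, this equals
\[
(\partial_u-2\partial_{u'})\Psi_{22}(0,0,0)+O(\ell)=\cA_v(v^2)-2v\cA_v(v)+O(\ell)=\alpha v+O(\ell).
\]
This proves (i) given $v(0)$. The calculation is unchanged if $\mu-v/2$ is replaced by any affine function of $v$ with coefficients smooth in $\vt$.

To condition on $v(4\ell)$, we reverse time. Given the path of $v$, the process $X$ has independent normal increments. The increment over $[t,t']$ has variance $(1-\rho^2)\int_t^{t'}v(u)\,du$ and mean
\[
\frac\rho{\sigma_v}\big(v(t')-v(t)\big)+\int_t^{t'}\Big(\mu-\frac{v(u)}2-\frac{\rho k}{\sigma_v}(\theta-v(u))\Big)du .
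\]
Since $v$ is reversible, the process $(X(4\ell)-X(4\ell-t),v(4\ell-t))$ has the law of a model of the same form, with $\beta$ replaced by $-\beta$ and with another affine drift for $X$. Reversing the order of the blocks leaves $f_1^\circ$ unchanged and turns $f_0^\circ$ into $G_4^\circ$. It turns $f_2^\circ$ into minus the same statistic shifted by one block. The previous calculation therefore gives $(1,\alpha,\beta)v+O(\ell)$ again.

For (ii), let $I_i=\int_{\Delta_i}\sqrt v\,dw^s$. Then $\|x_i^2-I_i^2\|_4\le Ch^{3/2}$, and the $I_i^2-IV_i$ are martingale differences with $L^4$ norm at most $Ch$. Burkholder's inequality gives
\[
\Big\|G_j^\circ-\frac1\ell\int_{(j-1)\ell}^{j\ell}v(t)\,dt\Big\|_4\le C\big(\sqrt h+\sqrt{h/\ell}\big)\le C\sqrt{h/\ell}.
\]
Part (ii) follows, because the increments of $v$ and $X$ over intervals of length at most $4\ell$ have $L^4$ norm at most $C\sqrt\ell$.\qed

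\end{document}
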